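\documentclass[a4paper,12pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Short Proof of Partial Robustness\\ in Bayesian Student-$t$ Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Student-$t$ linear regression with $\gamma$ degrees of freedom, a remote outlier is expected to affect the posterior only through a factor $\sigma^{\gamma}$. Hayashi (2020) gave sufficient conditions for this under the independent Jeffreys prior. We give a short proof of that theorem, based on one elementary fact: any regression hyperplane can be moved onto $p$ data points while each residual grows by a factor of at most $2^p$. The argument applies to every design of full rank and every $\gamma>0$, and the conditions it needs are also necessary.

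\medskip
\noindent\textit{Keywords}: Outlier, Student-$t$ regression, Partial robustness, Elemental fit
\end{abstract}

\section{Introduction}

Student-$t$ errors are a standard protection against outliers in regression (Lange et al., 1989). Their Bayesian justification goes back to Dawid (1973), who showed how heavy tails resolve a conflict between sources of information about a location. Andrade and O'Hagan (2011) showed that the resolution is only partial when the scale is unknown, because the outlier leaves a power of the scale in the posterior.

Hayashi (2020, Theorem 2) extended this to regression with $p$ coefficients, $l$ outliers, $k$ non-outliers and the prior $1/\sigma$. The hypotheses are $l<k$, $l\gamma<k-p$ and three inequalities on the hat matrix. The argument uses rejection and convolution theorems for regularly varying densities, together with Potter's bounds. Gagnon and Hayashi (2023) treated a class of priors containing $1/\sigma$, assuming integer $\gamma$, continuous covariates and $k\ge\max\{l+2p-1,\ l\gamma+p+2\}$. They built on Gagnon et al.\ (2020), whose method is a lengthy decomposition of the parameter space.

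Simpler arguments are known for proper priors. Hamura (2023) treated log-Pareto errors by means of a covering lemma and a product inequality for data in general position. Gagnon (2025) obtained a much shorter proof, which covers Student-$t$ errors, from an exponential tail bound for the prior of the coefficients. The multivariate result of Arashi and Sadeghkhani (2026) also assumes a light-tailed prior for the coefficients. Such a prior itself suppresses the distant hyperplanes that pass through outliers. A flat prior does not, and these hyperplanes are the main difficulty in Hayashi's model.

This study handles them by comparing every hyperplane with one of the finitely many exact fits to $p$ observations. The comparison gives a single bound on the likelihood that holds on the whole parameter space and can be integrated directly. No covering lemma, general position assumption or theory of regular variation is needed. Two ingredients are taken from Gagnon et al.\ (2020) and Gagnon and Hayashi (2023): the reduction to the limit of the normalizing constant, and the use of $p$ likelihood factors to integrate out the coefficients. The link between exactly fitted observations and posterior propriety is due to Fern\'andez and Steel (1999).

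Section 2 gives two lemmas on residuals. Section 3 proves the robustness theorem and presents an example, and Section 4 concludes.

\section{Residuals and Conflict in the Linear Model}

Let $\mathbf X$ be a fixed $n\times p$ matrix of rank $p$, with rows $X_i^T$ and a first column of ones, and let $\mathbf y\in\mathbb R^n$. A \emph{basis} is a set $B$ of $p$ indices whose rows form an invertible matrix $\mathbf X_B$. Its \emph{elemental fit} is $\beta_B=\mathbf X_B^{-1}\mathbf y_B$.

Elemental fits have long been used to approximate regression estimators (Hawkins, 1993). The proof of the first lemma is the familiar passage to a basic solution in linear programming, always taking the shortest step. Martins (2025) uses a similar induction for $p$-adic regression.

\begin{lemma}\label{fit}
For every $\beta\in\mathbb R^p$ there is a basis $B$ such that
\[
|y_i-X_i^T\beta_B|\le 2^p\,|y_i-X_i^T\beta|\qquad(i=1,\dots,n).
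\]
\end{lemma}

\begin{proof}
Put $r_i=y_i-X_i^T\beta$. If the rows with $r_i=0$ span $\mathbb R^p$, then $\beta$ is an elemental fit. Otherwise take $u\ne0$ orthogonal to these rows. Since $\mathbf X$ has rank $p$, some $X_j^Tu$ is nonzero. Among such $j$, choose one for which $t=r_j/(X_j^Tu)$ has the least absolute value.

Moving from $\beta$ to $\beta+tu$ changes each $r_i$ by $|tX_i^Tu|\le|r_i|$, so $|r_i|$ at most doubles. The move also makes $r_j$ zero, which raises the rank of the rows with zero residual. At most $p$ moves therefore lead to an elemental fit.
\end{proof}

Now let $y_i=a_i+b_i\omega$ with $\omega\to\infty$. The outliers form the set $L=\{i:b_i\ne0\}$, of size $l\ge1$, and the non-outliers form its complement $K$, of size $k=n-l$. Define
\[
N(v)=\#\{i: b_i\ne X_i^Tv\}\qquad(v\in\mathbb R^p).
\]
This is the number of observations in conflict with the moving hyperplane $\beta+\omega v$, that is, the number whose residuals diverge. In particular, $N(0)=l$.

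Let $(h_{ij})=\mathbf H=\mathbf X(\mathbf X^T\mathbf X)^{-1}\mathbf X^T$. Hayashi assumes the following for each outlier $i$ (these are the conditions of Lemmas 1 and 2 and Corollary 1 of that paper):
\begin{equation}\label{hat}
h_{ij}>0,\qquad h_{ii}<\frac12,\qquad \sum_{d\ne i,j}h_{id}^2\ge\frac18\qquad(j\ne i).
\end{equation}
Appendix A shows that nothing changes if $j$ and $d$ run over the non-outliers only. The second lemma serves only to pass from these conditions to the weaker one that our proof uses.

\begin{lemma}\label{conflict}
If \eqref{hat} holds for an outlier $i$ and $l<k$, then $N(v)\ge l$ for all $v$. In fact, these hypotheses force $n=4$ and $l=1$.
\end{lemma}

\begin{proof}
Write $h=h_{ii}$ and $m=\max_{j\ne i}h_{ij}$. As $\mathbf H\mathbf 1=\mathbf 1$ and $\mathbf H^2=\mathbf H=\mathbf H^T$,
\[
h(1-h)=\sum_{j\ne i}h_{ij}^2\le m\sum_{j\ne i}h_{ij}=m(1-h).
\]
Hence $m\ge h$, and \eqref{hat} gives $\frac18\le h(1-h)-m^2\le h-2h^2\le\frac18$. Equality holds throughout, so every entry of row $i$ is $\frac14$. Thus $n=4$, and $l<k$ gives $l=1$. Finally, $N(v)=0$ would give $\mathbf H\mathbf b=\mathbf b$, and hence $h=1$.
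\end{proof}

\section{Conditions for Rejecting Outliers under Student-$t$ Errors}

\noindent\textbf{Model.} Fix $\gamma>0$. Up to a constant factor, the Student-$t$ density with scale $\sigma$ is
\[
f_\sigma(r)=\sigma^{\gamma}(\gamma\sigma^2+r^2)^{-(\gamma+1)/2}.
\]
Its integral over $r$ is finite and does not depend on $\sigma$. With independent errors and the prior $\pi(\beta,\sigma)\propto1/\sigma$, the posterior on $\Theta=\mathbb R^p\times(0,\infty)$ is
\begin{equation}\label{model}
\pi(\beta,\sigma\mid\mathbf X,\mathbf y)\propto\sigma^{-1}\prod_{i=1}^n f_\sigma(y_i-X_i^T\beta).
\end{equation}
We write $\pi(\beta,\sigma\mid\mathbf X^{(K)},\mathbf y^{(K)})$ for the same expression with the product restricted to $K$; its normalization plays no role.

As any statement about its limit presupposes, \eqref{model} is taken to be proper for all large $\omega$. The proof below shows that this is automatic when no hyperplane fits more than $p$ observations exactly. The letter $C$ denotes positive constants that do not depend on $\beta$, $\sigma$ or $\omega$.

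\begin{theorem}[Robustness for an arbitrary design]\label{main}
Suppose that
\begin{itemize}
\item[\rm(a)] $l\gamma<k-p$,
\item[\rm(b)] $N(v)\ge l$ for all $v\in\mathbb R^p$.
\end{itemize}
Then there is a constant $0<c<\infty$ such that, uniformly on compact subsets of $\Theta$,
\begin{equation}\label{limit}
\pi(\beta,\sigma\mid\mathbf X,\mathbf y)\longrightarrow c\,\sigma^{l\gamma}\,\pi(\beta,\sigma\mid\mathbf X^{(K)},\mathbf y^{(K)})\qquad\text{as }\omega\to\infty.
\end{equation}
The limit has total mass one if and only if $N(v)>l$ for all $v\ne0$. In that case the convergence also holds in total variation.
\end{theorem}

\begin{proof}
The posterior density is $q_\omega/\int q_\omega$, where
\[
q_\omega(\beta,\sigma)=\omega^{l(\gamma+1)}\sigma^{-1}\prod_{i=1}^n f_\sigma(y_i-X_i^T\beta).
\]

\emph{Step 1: local limits.} For $s\ne0$ we have $\omega^{\gamma+1}f_\sigma(r+s\omega)\to\sigma^\gamma|s|^{-\gamma-1}$, uniformly for $(r,\sigma)$ in compact sets. Exactly $N(v)$ likelihood factors of $q_\omega(\beta+\omega v,\sigma)$ have the form $f_\sigma(r+s\omega)$ with $s\neq0$, and the others do not depend on $\omega$. By (b), therefore,
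\begin{equation}\label{local}
q_\omega(\beta+\omega v,\sigma)\longrightarrow Q_v(\beta,\sigma)
\end{equation}
uniformly on compact sets, where $Q_v>0$ if $N(v)=l$ and $Q_v=0$ if $N(v)>l$. The function $Q_0$ is a positive multiple of $\sigma^{l\gamma}\pi(\beta,\sigma\mid\mathbf X^{(K)},\mathbf y^{(K)})$. It remains to find the limit of $\int q_\omega$.

\medskip
\emph{Step 2: an integrable bound.} For a basis $B$, put $e_{Bi}=y_i-X_i^T\beta_B$ and $v_B=\mathbf X_B^{-1}\mathbf b_B$. If $|e|\le2^p|r|$, then $f_\sigma(r)\le2^{p(\gamma+1)}f_\sigma(e)$. So Lemma \ref{fit}, applied to the factors outside $B$, gives
\begin{equation}\label{key}
\prod_{i=1}^n f_\sigma(y_i-X_i^T\beta)\le C\sum_B\ \prod_{i\in B}f_\sigma(y_i-X_i^T\beta)\prod_{i\notin B}f_\sigma(e_{Bi}).
\end{equation}
Each $e_{Bi}$ is an affine function of $\omega$ with slope $b_i-X_i^Tv_B$. It is thus identically zero or eventually bounded away from zero, and by (b) at least $l$ of the slopes are nonzero. Let $z_B$ be the number of $i\notin B$ with $e_{Bi}\equiv0$, and put $\kappa_B=(n-p-z_B)\gamma-z_B$. For large $\omega$,
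\begin{equation}\label{scale}
\omega^{l(\gamma+1)}\prod_{i\notin B}f_\sigma(e_{Bi})\le C\min\{\sigma^{l\gamma-(k-p)},\ \sigma^{\kappa_B}\}.
\end{equation}
Indeed, apply $f_\sigma(e)\le\sigma^\gamma|e|^{-\gamma-1}$ to $l$ residuals with nonzero slope for the first bound, and to all nonzero residuals for the second. In both cases apply $f_\sigma\le C/\sigma$ to the remaining factors.

For $i\in B$ we have $y_i-X_i^T\beta=a_i-X_i^T(\beta-\omega v_B)$. Hence \eqref{key} and \eqref{scale} give
\begin{equation}\label{envelope}
q_\omega(\beta,\sigma)\le\sum_B G_B(\beta-\omega v_B,\sigma),
\end{equation}
where
\[
G_B(\beta,\sigma)=\frac C\sigma\,\min\{\sigma^{l\gamma-(k-p)},\ \sigma^{\kappa_B}\}\prod_{i\in B}f_\sigma(a_i-X_i^T\beta)
\]
does not depend on $\omega$. Since $\mathbf X_B$ is invertible, the last product has a finite integral over $\beta$ that does not depend on $\sigma$. So $G_B$ is integrable by (a), provided that $\kappa_B>0$.

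This is clear if $z_B=0$, and in general it follows from propriety. Fix a large $\omega$. On the set $\|\beta-\beta_B\|\le\sigma\le1$, there are $p+z_B$ residuals of size $O(\sigma)$ and the rest are bounded, so $q_\omega$ is at least a positive multiple of $\sigma^{\kappa_B-p-1}$. Integrating over this set gives $\int_0^1\sigma^{\kappa_B-1}d\sigma<\infty$, that is, $\kappa_B>0$.

\medskip
\emph{Step 3: the normalizing constant.} Let $V$ be any finite set containing $0$ and all the $v_B$, and let $D\subset\Theta$ be compact. For large $\omega$ the translates $D+(\omega v,0)$, $v\in V$, are disjoint. Using \eqref{envelope} outside them,
\[
0\le\int q_\omega-\sum_{v\in V}\int_D q_\omega(\beta+\omega v,\sigma)\,d\beta\,d\sigma\le\sum_B\int_{\Theta\setminus D}G_B.
\]
Let $\omega\to\infty$, using \eqref{local}, and then let $D$ increase to $\Theta$. We obtain
\[
\int q_\omega\longrightarrow Z=\sum_{v\in V}\int Q_v,\qquad 0<\int Q_0\le Z\le\sum_B\int G_B<\infty.
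\]
Thus the posterior density tends to $Q_0/Z$, which is \eqref{limit}. Since $V$ may include any given vector, this limit has mass one exactly when $Q_v=0$ for all $v\ne0$. In that case Scheff\'e's lemma gives convergence in total variation.
\end{proof}

\begin{theorem}[Hayashi's theorem for $l$ outliers among $n$ observations]\label{hayashi}
If \eqref{hat} holds for each outlier, $l<k$ and $l\gamma<k-p$, then \eqref{limit} holds with $0<c<\infty$.
\end{theorem}

\begin{proof}
Lemma \ref{conflict} gives (b), so Theorem \ref{main} applies.
\end{proof}

The case $l=1$ is Theorem 1 of Hayashi (2020). For a single outlier $i$, the last line of the proof of Lemma \ref{conflict} shows that \eqref{hat} can be replaced by $h_{ii}<1$, for any $n$. For several outliers, the hat-matrix conditions can be dropped as follows.

\begin{corollary}\label{general}
Suppose that any $p$ rows of $\mathbf X^{(K)}$ are linearly independent. If $l\gamma<k-p$ and $l\le k-p$, then \eqref{limit} holds in total variation. For $\gamma\ge1$, the condition $l\gamma<k-p$ alone suffices.
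\end{corollary}

\begin{proof}
A vector $v\ne0$ is orthogonal to at most $p-1$ of these rows, so $N(v)\ge k-p+1>l$.
\end{proof}

\noindent\textit{Remark.} Conditions (a) and (b) are necessary for \eqref{limit} with $c>0$. The convergence $q_\omega\to Q_0$ of the unnormalized density needs neither of them. If (a) fails, then $\int Q_0=\infty$, because $Q_0$ is at least a positive multiple of $\sigma^{l\gamma-k-1}$ on the set $\sigma\ge\max\{1,\|\beta\|\}$. If $N(v)<l$ for some $v$, then $q_\omega(\beta+\omega v,\sigma)\to\infty$ everywhere. In either case Fatou's lemma gives $\int q_\omega\to\infty$, so the posterior density tends to zero at every point.

\subsection{Example}

Consider the simple regression $y_i=\beta_1+\beta_2x_i+u_i$ with one outlier.

First take the design of Hayashi's second simulation, in which $\gamma=3$ and there are two non-outliers at each of $-2,-1,0,1,2$. A nonzero affine function vanishes at no more than two of these ten points, so $N(v)\ge8$ for $v\ne0$. Also, $l\gamma=3<8=k-p$. The posterior therefore converges in total variation for every fixed covariate value of the outlier, whatever its leverage.

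Next take
\[
x=(-1,-1,2,0),\qquad \mathbf y=(0,1,0,\omega),\qquad 0<\gamma<1.
\]
For large $\omega$ no three points are collinear, so the posterior is proper. Every $h_{4j}$ equals $\frac14$, and all hypotheses of Theorem \ref{hayashi} hold. However, $N(v)=1$ for exactly two vectors, $0$ and $w=(1,1)^T$. With $\mu=\beta_1-\beta_2$,
\begin{align*}
Q_0&=\sigma^{\gamma-1}f_\sigma(\mu)f_\sigma(1-\mu)f_\sigma(\mu+3\beta_2),\\
Q_w&=3^{-\gamma-1}\sigma^{\gamma-1}f_\sigma(\mu)f_\sigma(1-\mu)f_\sigma(\mu+\beta_2).
\end{align*}
Integrating first over $\beta_2$ with $\mu$ fixed gives $\int Q_w=3^{-\gamma}\int Q_0$. The limit \eqref{limit} thus has mass $1/(1+3^{-\gamma})$, and the remaining mass follows the outlier to infinity. So the proportionality asserted in Hayashi's theorem holds, but under the same hypotheses it cannot be strengthened to convergence in distribution.

\section{Concluding remarks}

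Inequality \eqref{key} reduces the robustness of Student-$t$ regression to counting the diverging residuals of finitely many elemental fits. The two resulting conditions have separate roles: $l\gamma<k-p$ keeps the scale from diverging, and $N(v)>l$ for $v\ne0$ keeps the coefficients from diverging. The latter says that $\mathbf b$ is the unique sparsest vector of the form $\mathbf b-\mathbf Xv$, which is the exact recovery condition in error correction (Cand\`es and Tao, 2005). Lemma \ref{fit} does not involve the error density, so it may also be useful for other heavy-tailed models.

\section*{Appendix A: The indices in the hat-matrix conditions}

Hayashi writes \eqref{hat} for a single outlier and then imposes it on each of several. One could read $j$ and $d$ as running over $K$ only. This reading also forces $l=1$, and so it agrees with ours.

Suppose that $l\ge2$. Let $A$ and $P$ be the $L\times L$ and $L\times K$ blocks of $\mathbf H$. Then $P$ has positive entries, $PP^T=A-A^2$ and $P\mathbf 1=\mathbf 1-A\mathbf 1$. By Perron's theorem, the largest eigenvalue $\rho$ of the positive matrix $PP^T$ is simple and has a positive eigenvector $u$. As $A$ commutes with $PP^T$, we have $Au=\lambda u$ with $\lambda(1-\lambda)=\rho>0$.

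Since $u^TP\mathbf 1=(1-\lambda)u^T\mathbf 1$, some row of $P$ has sum at most $1-\lambda$. Write its sum of squares as $t(1-\lambda)$, so that its largest entry $m$ satisfies $m\ge t>0$. This sum of squares is a diagonal entry of $PP^T$, and it is less than $\rho$ because $PP^Tu=\rho u$ and $l\ge2$. Thus $t<\lambda$. The squares of the other entries of the row then sum to
\[
t(1-\lambda)-m^2<t-2t^2\le\tfrac18,
\]
which contradicts \eqref{hat}.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Andrade, J. A. A. and O'Hagan, A. (2011). Bayesian robustness modelling of location and scale parameters. \emph{Scand. J. Statist.} 38, 691--711.
\item Arashi, M. and Sadeghkhani, A. (2026). Sparse Bayesian multivariate regression with a decoupled outlier component. arXiv:2606.09307.
\item Cand\`es, E. J. and Tao, T. (2005). Decoding by linear programming. \emph{IEEE Trans. Inform. Theory} 51, 4203--4215.
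\item Dawid, A. P. (1973). Posterior expectations for large observations. \emph{Biometrika} 60, 664--667.
\item Fern\'andez, C. and Steel, M. F. J. (1999). Multivariate Student-$t$ regression models: pitfalls and inference. \emph{Biometrika} 86, 153--167.
\item Gagnon, P. (2025). Simple proof of robustness for Bayesian heavy-tailed linear regression models. arXiv:2501.06349.
\item Gagnon, P., Desgagn\'e, A. and B\'edard, M. (2020). A new Bayesian approach to robustness against outliers in linear regression. \emph{Bayesian Anal.} 15, 389--414.
\item Gagnon, P. and Hayashi, Y. (2023). Theoretical properties of Bayesian Student-$t$ linear regression. \emph{Statist. Probab. Lett.} 193. arXiv:2204.02299.
\item Hamura, Y. (2023). A simple proof of posterior robustness. arXiv:2301.06099.
\item Hawkins, D. M. (1993). The accuracy of elemental set approximations for regression. \emph{J. Amer. Statist. Assoc.} 88, 580--589.
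\item Hayashi, Y. (2020). Conditions for robustness and limitation on Bayesian Student-$t$ linear regression modeling. arXiv:2008.04522, revised version.
\item Lange, K. L., Little, R. J. A. and Taylor, J. M. G. (1989). Robust statistical modeling using the $t$ distribution. \emph{J. Amer. Statist. Assoc.} 84, 881--896.
\item Martins, A. F. T. (2025). Learning with the $p$-adics. arXiv:2512.22692.
\end{list}

\end{document}
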